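# Limits of Dynamic Tomography: The Optimal Worst-Case Rate for Smoothly Moving Edges from One Projection per Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-sequential tomography, each frame of a moving 2D object is seen in one parallel-beam projection. RED-PSM reconstructs such objects from bit-reversed view angles using a low-rank model and a learned prior. We determine how small the error of any method can be for piecewise-constant objects whose non-intersecting edges and densities are $C^r$ in space and time, $r\ge2$. For $P$ noiseless projections on a continuous detector, the optimal worst-case mean absolute or mean squared error has exact order

$$\left(\frac{\log P}{P\log\log P}\right)^{r}.$$

The lower bound holds for every deterministic choice of angles, even an adaptive one. A periodic scan attains it, with an estimator that is not claimed to be computationally efficient. In contrast, the bit-reversed and golden-angle scans have optimal error of exact order $P^{-r/2}$. Reconstructions of rank $K\le P/4$ have worst-case mean squared error at least of order $1/K$, whatever the prior.

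## I. Introduction

Dynamic tomography seeks a movie from projections taken while the object moves. In its hardest form, each frame contributes a single projection. Iskender, Klasky and Bresler [1] address this case with RED-PSM, which combines a rank-$K$ partially separable model (PSM) with regularization by denoising, and takes the views in bit-reversed order.

Their theorem concerns convergence to stationary points, and does not bound the distance to the true object. Their test objects include a warped walnut, made largely of homogeneous regions with sharp edges. We ask how far the error on objects of this kind can be reduced if the prior, the temporal model and the view order may all be replaced.

### A. Proposed Approach

A small ripple on the edge of a disc can be hidden from one view if it is odd about that view's detector axis. By simultaneous Diophantine approximation, any block of about $\log P/\log\log P$ angles admits a ripple that is almost odd about all of them. We correct such ripples frame by frame to make them exactly invisible. This gives the lower bound.

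For the upper bound, we use short bursts of nearby views, with angular widths in geometric progression. Each burst measures one frequency band of the edges. The bands are measured at different times, but their temporal interpolation errors are almost orthogonal. Consequently, no logarithmic factor is lost when they are added.

### B. Previous Work

*1) Dynamic tomography.* Willis and Bresler [3] designed optimal scans under spatial and temporal bandlimits, which moving edges violate. The projection-domain PSM analysis [2] gives rank conditions, finds numerically that bit reversal is well conditioned, and suggests adaptive scans for future study. Golden-angle ordering [4] is a common alternative.

The closest object models are the space-time level sets of Niemi et al. [5] and of Kadu, Lucka and Batenburg [6]. The latter also use one projection per frame. These works develop algorithms and test them experimentally. We know of no earlier determination of the worst-case error for this model.

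*2) Static tomography and tools.* Four suitable projections determine a static convex body [7]. Alberti et al. [8] prove stable recovery of wavelet-sparse images from a number of random angles proportional to the sparsity, up to logarithms. Neither result treats an object that changes between views.

We use several known ideas:

- Reflection and sliding of chords are standard in geometric tomography [9].
- Angular derivatives of projections are classically related to moments along rays [10].
- Moments determine step functions [11].
- Dense point sets norm polynomial spaces [12].
- Combining short and long baselines is familiar in stereo vision [13].
- Moving discontinuities are known to have poor low-rank approximations [14].

### C. Contributions

All results concern the model of Sections II and III, for large $P$.

**1.** We prove that every deterministic scan has error at least of order $(\log P/(P\log\log P))^r$. The witnesses are a static disc and a moving convex body with identical data.

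**2.** We give a non-adaptive scan that attains this order, and we bound its sensitivity to bounded noise.

**3.** We find the exact order of the noiseless error for the golden-angle scan, and for the bit-reversed scan with any power-of-two number of distinct angles. Without repeated angles, both lose essentially a square root.

**4.** We record the separate limit imposed by the rank constraint, using the argument of [14].

## II. Problem Statement

Let $v_\theta=(\cos\theta,\sin\theta)$ and $v_\theta^\perp=(-\sin\theta,\cos\theta)$. An object is a function $f_t(x)=f(x,t)$ on $\mathbb R^2\times[0,1]$. Its projections are

$$\mathcal R_\theta f_t(s)=\int f_t(sv_\theta+yv_\theta^\perp)\,dy .$$

The data are the functions $g_p=\mathcal R_{\theta_p}f_{t_p}$, where $t_p=p/P$ and $0\le p<P$. As in the problem statement of [1], the detector variable is not discretized.

A *scan* $\Theta$ is a deterministic rule for choosing the angles. It is *adaptive* if $\theta_p$ may depend on $g_0,\dots,g_{p-1}$. For the class $\mathcal F$ defined below, set

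$$\mathcal E(\Theta)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \frac1P\sum_{p=0}^{P-1}\|\hat f_{t_p}-f_{t_p}\|_{L^q}^q,\qquad q\in\{1,2\}.$$

The infimum is over all maps from data to reconstructions. The cases $q=1,2$ are the mean absolute and mean squared errors. Our bounds on $\mathcal E$ hold for both.

We compare two standard families of scans.

- The *bit-reversed scan of period* $\hat P=2^\nu\le P$ has $\theta_p=\pi\sum_{i<\nu}p_i2^{-i-1}$, where $p_i$ are the binary digits of $p$. The main experiments of [1] use $\hat P=P$.
- A *constant-increment scan* has $\theta_p=\theta_0+p\gamma$. The *golden-angle scan* has $\gamma=\pi(\sqrt5-1)/2$.

## III. Moving-Edge Model

Write $\|\cdot\|_{C^r}$ for the largest supremum of a partial derivative of order at most $r$.

**Definition 1.** Fix an integer $r\ge2$ and $M\ge1$. An object $f$ belongs to $\mathcal F=\mathcal F(r,M)$ if there is a function $u\in C^r(\mathbb R^2\times[0,1])$ such that:

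1. $\|u\|_{C^r}\le M$ and $|u|+|\nabla_xu|\ge1/M$.
2. On $\{u\ne0\}$, $f$ is $C^r$, $\nabla_xf=0$, and $|\partial_t^if|\le M$ for $0\le i\le r$.
3. For $|x|\ge1$, we have $f=0$ and $u\ge1/M$.

The frames may have several non-convex components, holes and unknown time-varying densities. Mass need not be conserved. Corners and changes in the topology of $\{u=0\}$ are excluded.

Our lower bounds use only a small subfamily. In polar coordinates $(\varrho,\phi)$, define

$$f^h(x,t)=\mathbf 1\{\varrho<\tfrac12(1+h(\phi,t))\},\qquad \|h\|_{C^r}\le\tfrac18 .$$

These objects lie in $\mathcal F(r,M)$ once $M\ge M_0(r)$. To see this, take $u=u_0(\varrho-h/2)$, where $u_0$ is a fixed smooth function equal to $-1$ below $1/8$ and to $1$ above $7/8$, whose only zero is a simple one at $1/2$. The frames are convex because $1+h>|\partial_\phi^2h|$. The polar area formula gives

$$\|f^h_t-f^{h'}_t\|_1\ge\frac15\int_0^{2\pi}|h-h'|\,d\phi. \tag{1}$$

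From now on $M\ge M_0(r)$. Positive constants $c,C$ depend only on $r,M$ and may change between lines. We write $\asymp$ for equality up to such constants, and set

$$\ell=\frac{\log P}{\log\log P}.$$

## IV. Proposed Method: Multi-Baseline Scan

### A. View Angles

The scan uses integers $A,m,N$ that depend only on $r,M$. They are fixed in Lemmas 5–7. Put

$$Q=\ell^{1/(2m)},\qquad J=\lceil\log P/\log Q\rceil,\qquad \mathcal A=\{\pi a/A:0\le a<A\}.$$

For $\alpha\in\mathcal A$ and $0\le j\le J$, the *burst* $(\alpha,j)$ consists of $N$ successive sweeps through the angles

$$\alpha+\arctan\!\big(iQ^{-j-1}/N\big),\qquad i=1,\dots,N. \tag{2}$$

A *cycle* performs every burst once, and the scan repeats this cycle. Its period is $W=AN^2(J+1)\asymp\ell$.

### B. Reconstruction

Suppose each measured projection has $L^1$ error at most $\sigma\ge0$. A *consistent estimate* is any $\hat f\in\mathcal F$ satisfying

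$$\|\mathcal R_{\theta_p}\hat f_{t_p}-g_p\|_1\le\sigma\quad\text{for all }p.$$

One exists, since the true object qualifies. Finding one is a non-convex problem, and we make no claim about its computational cost.

## V. Error Analysis

Our main result matches a lower bound for all scans with an upper bound for (2).

**Theorem 1.** *Let $r\ge2$, $M\ge M_0(r)$ and $P\ge P_0(r,M)$.*

*(i) For every scan, adaptive or not, some binary object in $\mathcal F$ with convex frames has exactly the same data as the static disc $f^0$, and differs from it by at least $c(\ell/P)^r$ in mean absolute error.*

*(ii) Under the multi-baseline scan, every $f\in\mathcal F$ and every consistent estimate satisfy*

$$\sup_{0\le t\le1}\|\hat f_t-f_t\|_1\le C\big((\ell/P)^r+\ell^2\sigma\big).$$

*Consequently,*

$$\inf_\Theta\mathcal E(\Theta)\asymp\left(\frac{\log P}{P\log\log P}\right)^r .$$

The last assertion follows from two facts used throughout. First, if binary objects $f,f'$ have the same data, then for $q=1,2$ any estimate satisfies

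$$\|\hat f_t-f_t\|_q^q+\|\hat f_t-f'_t\|_q^q\ge\tfrac12\|f_t-f'_t\|_1 .$$

Second, for $f,\hat f\in\mathcal F$ we have $\|\hat f_t-f_t\|_2^2\le2M\|\hat f_t-f_t\|_1$.

For comparison, even perfectly known frames leave an uncertainty of order at least $P^{-r}$ between sampling times, since the radius of a disc can bulge by that amount. Seeing only one projection of each frame raises this by just the factor $\ell^r$. The standard scans lose much more.

**Theorem 2.** *Let $r\ge2$, $M\ge M_0(r)$ and $P\ge P_0(r,M)$.*

*(i) The bit-reversed scan of period $\hat P$ has $\mathcal E(\Theta)\asymp\min(\hat P,\sqrt P)^{-r}$.*

*(ii) Every constant-increment scan has $\mathcal E(\Theta)\ge cP^{-r/2}$. The golden-angle scan has $\mathcal E(\Theta)\asymp P^{-r/2}$.*

In [1], using up to eight times fewer distinct angles caused no loss of accuracy. Part (i) gives a worst-case counterpart: the order of the error is unchanged until $\hat P$ falls below $\sqrt P$.

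The PSM imposes a further limit, independent of the data.

**Proposition 3.** *Let $f=f^h$ with $h=t/8$, an expanding disc. If $\hat f_{t_0},\dots,\hat f_{t_{P-1}}$ span a space of dimension at most $K$, where $1\le K\le P/4$, then*

$$\frac1P\sum_p\|\hat f_{t_p}-f_{t_p}\|_2^2\ge c/K .$$

This applies to the output $\hat\Lambda\hat\Psi^T$ of RED-PSM for every denoiser, initialization and temporal basis. All proofs are in the Supplementary Material.

**Remark.** These are asymptotic, worst-case results. Lemma 5 uses compactness, so the constants are not explicit. Theorem 1(ii) guarantees an advantage over bit reversal only when $\ell^2\sigma\ll P^{-r/2}$. The lower bounds use objects close to a disc, and other objects may be easier.

## VI. Conclusions

For piecewise-constant objects with $C^r$ moving edges, the best worst-case error from one noiseless projection per frame has order $(\log P/(P\log\log P))^r$. Deterministic adaptation cannot improve this order. Attaining it requires two departures from the setting of RED-PSM: bit reversal limits the error to order $P^{-r/2}$, and rank $K\le P/4$ limits the mean squared error to order $1/K$. Efficient reconstruction at the optimal rate, and the optimal rate under statistical noise, remain open.

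## Supplementary Material

Fix a smooth function $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$.

### A. Proof of Theorem 1(i)

We first construct a ripple that is exactly invisible in one view.

**Lemma 4.** *Let $n\ge1$ be an integer and $0\le an^{2r+5}\le c$, with $c$ small enough. There is a $2\pi$-periodic function $z$ with $\|z\|_{C^r}\le Ca^2n^{4r+10}$ such that*

$$\{\varrho<1+a\sin n\phi+z(\phi)\}$$

*has the same projection at angle $0$ as the unit disc.*

*Proof.* Let $U$ be the Chebyshev polynomial satisfying $U(\cos\phi)\sin\phi=\sin n\phi$. It has degree $n-1$, and $|U|\le n$ on $[-1,1]$. Markov's inequality, $\|V'\|_\infty\le(\deg V)^2\|V\|_\infty$ on $[-1,1]$, gives $|U^{(i)}|\le n^{2i+1}$ there.

Extend $U$ beyond $\pm1$ by its Taylor polynomials of degree $r+2$. We can then write $aU=\eta\xi$, where $\eta=Can^{2r+5}$ and $\|\xi\|_{C^{r+2}[-2,2]}\le1$.

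The set $\{s^2+(y-\tau\xi(s))^2<1\}$ is obtained by sliding the vertical chords of the disc, so it has the required projection. In polar coordinates its boundary is

$$\varrho^2-1-2\tau\varrho\sin\phi\,\xi(\varrho\cos\phi)+\tau^2\xi(\varrho\cos\phi)^2=0 .$$

For small $|\tau|$, the boundary lies in $1/2<\varrho<3/2$, where the $\varrho$-derivative of the left side is at least $1/2$. By the implicit function theorem, the set is $\{\varrho<R(\phi,\tau)\}$ with $\|R\|_{C^{r+2}}\le C$. Moreover,

$$R(\phi,0)=1,\qquad \partial_\tau R(\phi,0)=\sin\phi\,\xi(\cos\phi).$$

Take $\tau=\eta$. Taylor's formula in $\tau$ gives the linear term $a\sin n\phi$ and a remainder of $C^r$ norm at most $C\eta^2$. ∎

Run the scan on the static disc $f^0$, and let $\theta_p$ be the resulting angles. It suffices to construct an object with the same projections at these angles. By induction on $p$, an adaptive scan then chooses the same angles for that object.

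Divide the frames into consecutive blocks of length

$$w=\left\lfloor\frac{\ell}{r(4r+10)}\right\rfloor .$$

Dirichlet's theorem states that, for any $w$ real numbers and any integer $Z\ge1$, some integer $1\le n\le Z^w$ multiplies each of them to within $1/Z$ of an integer. Take $Z=w^r$. Since $\log w\le\log\log P$, each complete block has an integer $n$ with

$$n\le w^{rw}\le P^{1/(4r+10)},\qquad \operatorname{dist}(n\theta_p,2\pi\mathbb Z)\le2\pi w^{-r} \tag{3}$$

for all its frames. Below, $n$ denotes the integer of the current block.

On complete block $i$, put $a(t)=c_1(w/P)^r\chi(Pt/w-i)$, where $c_1\le1$ will be chosen shortly. After the last complete block, put $a=0$ and $n=1$. By (3),

$$a(t)n^{4r+10}\le w^rP^{1-r}\longrightarrow0. \tag{4}$$

Thus Lemma 4 applies with amplitude $a(t_p)$. Denote its correction by $z_p$, and define

$$d_p(\phi)=a(t_p)\big[\sin n(\phi-\theta_p)-\sin n\phi\big]+z_p(\phi-\theta_p),$$

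$$h(\phi,t)=a(t)\sin n\phi+\sum_p\chi(Pt-p+\tfrac12)\,d_p(\phi).$$

At a sampling time,

$$h(\phi,t_p)=a(t_p)\sin n(\phi-\theta_p)+z_p(\phi-\theta_p).$$

By Lemma 4, after rotation and scaling, $f^h$ and $f^0$ have identical data.

We next check smoothness. The first term of $h$ vanishes near the ends of each block. Its $C^r$ norm is at most $Cc_1$, because $n\le P/w$. For $i\le r$ and large $P$, (3) and Lemma 4 give

$$|\partial_\phi^id_p|\le Cc_1P^{-r}n^i+Cc_1^2w^{2r}P^{1-2r}\le Cc_1P^{-r}n^i.$$

The terms of the sum have disjoint time supports, and each time derivative costs a factor $CP$. Hence the sum also has $C^r$ norm at most $Cc_1$. Choose $c_1$ so that $\|h\|_{C^r}\le1/8$.

Finally, $\|z_p\|_\infty=o(1)\,a(t_p)$ by (4). Equation (1) therefore gives $\|f^h_{t_p}-f^0_{t_p}\|_1\ge ca(t_p)$. At least a third of the frames have $a(t_p)=c_1(w/P)^r$, and $w\asymp\ell$. ∎

### B. Stability Estimates

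In this section $f,\hat f\in\mathcal F$ have level-set functions $u,\hat u$. Put

$$e=\hat f-f,\qquad E=\sup_t\|e_t\|_1\le2\pi M,$$

and assume $\|\mathcal R_{\theta_p}e_{t_p}\|_1\le2\sigma$ for all $p$. Let $B$ be the closed unit disc. Times are always restricted to $[0,1]$.

We proceed in three steps:

1. Find families of rays that cross all edges transversally.
2. Bound $E$ by finitely many moments along these rays.
3. Bound each frequency band of these moments using nearby views.

**Lemma 5.** *There are $A$ and $\delta\in(0,1/4]$, depending only on $r,M$, with the following property. For every $x_0\in B$ and $t_0\in[0,1]$, choose coordinates $x=sv_\alpha+yv_\alpha^\perp$ and put $s_0=x_0\cdot v_\alpha$. For some $\alpha\in\mathcal A$, both*

$$V(y)=u(s-\mu y,y,t)\quad\text{and}\quad V(y)=\hat u(s-\mu y,y,t)$$

*satisfy $|V|+|V'|\ge\delta$ for all $y$, whenever*

$$|s-s_0|\le2\delta,\qquad|\mu|\le\delta,\qquad|t-t_0|\le\delta. \tag{5}$$

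*Proof.* Let $\mathcal U$ be the closure in $C^1(B\times[0,1])$ of all admissible level-set functions. It is compact because $r\ge2$.

For $u\in\mathcal U$, the zero set $\Gamma$ at time $t_0$ is a compact $C^1$ curve, possibly disconnected or empty. Map each $x\in\Gamma\setminus\{x_0\}$ to the direction of the line through $x_0$ and $x$. This is a $C^1$ map between one-dimensional manifolds, so its critical values have measure zero by Sard's theorem. If $x_0\in\Gamma$, exclude also the tangent direction at $x_0$. We conclude that almost every line through $x_0$ is transverse to $\Gamma$.

Choose a line transverse to the zero sets of both $u$ and $\hat u$. On its intersection with $B$, the quantity $|V|+|V'|$ has a positive minimum for both functions. With the direction fixed, half this bound persists for all nearby quadruples $(u,\hat u,x_0,t_0)$. A finite cover of $\mathcal U^2\times B\times[0,1]$ gives a uniform bound $\delta_0\in(0,1/M]$. For admissible functions it also holds outside $B$, by Definition 1.

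Now round the direction to the grid $\mathcal A$ and vary $s,\mu,t$ as in (5). Inside $B$, the $C^2$ bounds show that $|V|+|V'|$ decreases by at most $C(\delta+1/A)$. Take $A$ large and $\delta$ small. ∎

We call $(\alpha,s_0,t_0)$ a *chart*, and write $I=[s_0-\delta,s_0+\delta]$.

Between two consecutive zeros of $V$ there is a critical point, at which $|V|\ge\delta$. Since $|V'|\le C$, the zeros are separated by some $\delta_1\in(0,1]$ depending only on $r,M$. They lie in $(-1,1)$, so their number is bounded. By the implicit function theorem, they are functions $a_i(s,\mu,t)$ with bounded $C^r$ norms on (5). Between consecutive zeros, the density is a function $c_i(t)$ with bounded $C^r$ norm.

Integrating over these intervals shows that

$$H(s,\mu,t)=\int e_t(s-\mu y,y)\,dy,\qquad G_k(s,t)=\int y^ke_t(s,y)\,dy$$

satisfy

$$\|H\|_{C^r}\le C,\qquad\|G_k\|_{C^r}\le C_k\qquad\text{on (5)}. \tag{6}$$

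Fix a finite cover of $B$ by open discs of radius $\delta$ centered in $B$, and a subordinate smooth partition of unity. Each disc lies in the strip $s\in I$ of a chart. Differentiating the integrals $c_i(t)\int_{a_i}^{a_{i+1}}$ in each chart gives, for smooth $\Phi$,

$$\left|\frac{d^r}{dt^r}\int e_t\Phi\,dx\right|\le C\|\Phi\|_{C^r(2B)}. \tag{7}$$

The function $H(\cdot,\mu,t)$ is the density of the image of $e_t\,dx$ under $(s,y)\mapsto s+\mu y$. It is therefore a rescaled projection, and

$$\|H(\cdot,\mu,t)\|_1=\|\mathcal R_\theta e_t\|_1\qquad\text{when }\mu=\tan(\theta-\alpha). \tag{8}$$

**Lemma 6.** *There is $m\ge1$, depending only on $r,M$, such that*

$$E\le C\sup_{\text{charts}}\ \max_{k\le m}\|G_k(\cdot,t_0)\|_{L^1(I)}. \tag{9}$$

*Proof.* In a chart, fix $s\in I$ and put $\epsilon(y)=e_{t_0}(s,y)$. Define

$$\|\epsilon\|_*=\sup\Big\{\int\epsilon\Phi:\ |\Phi|\le1,\ \operatorname{Lip}\Phi\le1\Big\}.$$

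The zeros of $u$ and $\hat u$ divide the line into boundedly many intervals on which $\epsilon$ is constant. Call an interval *long* if its length is at least $\delta_1/2$. Any three consecutive division points include two zeros of the same function. Hence both neighbors of a short interval are long.

Testing against a tent function gives $|\epsilon|\le C\|\epsilon\|_*$ on each bounded long interval, and $\epsilon=0$ on the unbounded ones. For a short interval, test against a trapezoid that is constant on it and falls to zero within its neighbors. This bounds the absolute mass on the short interval by $C\|\epsilon\|_*$. Thus $\|\epsilon\|_1\le C\|\epsilon\|_*$.

By Jackson's theorem, each admissible $\Phi$ is within $C/m$ on $[-1,1]$ of a polynomial of degree $m$. The coefficients of that polynomial are bounded in terms of $m$. Therefore

$$\|\epsilon\|_1\le\frac Cm\|\epsilon\|_1+C_m\sum_{k\le m}|G_k(s,t_0)|.$$

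Fix $m$ large enough to absorb the first term. Integrate over $s\in I$ and sum over the finite cover of $B$. ∎

From now on, $L=5m$.

**Lemma 7.** *There is an integer $N$, depending only on $L,r$, with the following property. Let $F$ be a function on $[0,1]^2$ with $|\partial_\mu^LF|\le\eta$ and $|\partial_t^rF|\le\eta$. Suppose $|F|\le\eta$ at some point in each closed cell of the uniform $N\times N$ grid. Then $|\partial_\mu^kF|\le C\eta$ for $0\le k<L$.*

*Proof.* Let $\Pi_\mu,\Pi_t$ denote Lagrange interpolation at fixed sets of $L$ and $r$ nodes. Put $F_0=\Pi_\mu\Pi_tF$. The identity

$$F-F_0=(F-\Pi_\mu F)+\Pi_\mu(F-\Pi_tF)$$

gives $|F-F_0|\le C\eta$.

The polynomial $F_0$ lies in a fixed finite-dimensional space, so $\|\nabla F_0\|_\infty\le C'\|F_0\|_\infty$. For $N\ge4C'$, its supremum is at most twice its maximum at the selected points. Hence $|F|\le C\eta$. Finish with the one-variable inequality

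$$\|\partial_\mu^kF\|_\infty\le C\big(\|F\|_\infty+\|\partial_\mu^LF\|_\infty\big).\qquad∎$$

We now define the frequency bands. Fix $\beta\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,\max(r,m)$. For any $Q\ge2$, put

$$\lambda_j=Q^j/\delta,\qquad\beta_j(s)=\lambda_j\beta(\lambda_js),\qquad\kappa_0=\beta_0,\qquad\kappa_j=\beta_j-\beta_{j-1}\quad(j\ge1).$$

All these kernels are supported in $[-\delta,\delta]$. Convolutions below are in $s$. By (6) and Taylor's formula, for $k\le m$,

$$\Big\|G_k(\cdot,t_0)-\sum_{j=0}^J\kappa_j*G_k(\cdot,t_0)\Big\|_{L^1(I)}\le CQ^{-Jr}. \tag{10}$$

Since $\widehat\kappa_j(\omega)=\widehat\beta(\omega/\lambda_j)-\widehat\beta(\omega/\lambda_{j-1})$ for $j\ge1$, we also have

$$\sum_{j=0}^J|\widehat\kappa_j(\omega)|\le\|\widehat\beta\|_\infty+\|\widehat\beta'\|_1\le C. \tag{11}$$

These constants do not depend on $Q$ or $J$.

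Say that the scan *fills* $(\alpha,\varepsilon,T)$, where $T$ is a time interval, if each closed cell of the uniform $N\times N$ grid on $[0,\varepsilon]\times T$ contains a point $(\tan(\theta_p-\alpha),t_p)$.

**Lemma 8.** *In a chart, suppose the scan fills $(\alpha,\varepsilon,T)$, where $\varepsilon\le\delta$ and $T\subset[t_0-\delta,t_0+\delta]$. Suppose $b=\varepsilon Q^j\le1$. Then, for $k\le m$ and $t\in T$,*

$$\|\kappa_j*G_k(\cdot,t)\|_{L^1(I)}\le C(Q/b)^m\big(\sigma+|T|^r\big)+Cb^{4m}E, \tag{12}$$

*with $C$ independent of $Q,j,\varepsilon,T$.*

*Proof.* Let $\psi$ be the $k$-fold antiderivative of $\kappa_j$ from $-\infty$. For $j\ge1$, the vanishing moments imply that $\psi$ is supported in $|s|\le1/\lambda_{j-1}$. Thus $\|\psi\|_1\le CQ^{-(j-1)k}$. For $j=0$, $\psi$ is a fixed smooth function.

Define

$$D(s,\mu,t)=(\psi*H)(s,\mu,t)=\iint e_t(s',y)\,\psi(s-s'-\mu y)\,ds'\,dy .$$

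Differentiating the last expression gives

$$\partial_\mu^kD(\cdot,0,t)=(-1)^k\kappa_j*G_k(\cdot,t).$$

On $[0,\varepsilon]\times T$, the following bounds hold in $L^1(I)$:

$$\|\partial_\mu^LD\|\le\|\kappa_j^{(L-k)}\|_1E\le CQ^{j(L-k)}E,$$

$$\|\partial_t^rD\|\le CQ^{-(j-1)k},$$

$$\|D\|\le CQ^{-(j-1)k}\sigma\quad\text{at sampled points}.$$

The first uses $|y|\le1$ on the support of $e_t$. The second follows from (6) when $j\ge1$, and from (7) when $j=0$. The third follows from (8). For $j=0$ it also uses the boundedness of $\psi$ on bounded intervals.

Integrate $D$ over $I$ against any function of $s$ bounded by $1$. Rescale $[0,\varepsilon]\times T$ to the unit square and apply Lemma 7. Taking the supremum over these functions yields

$$\varepsilon^k\|\kappa_j*G_k(\cdot,t)\|_{L^1(I)}\le CQ^{-(j-1)k}(\sigma+|T|^r)+C\varepsilon^LQ^{j(L-k)}E .$$

After division by $\varepsilon^k$, the two coefficients are $C(Q/b)^k$ and $Cb^{L-k}$. Now use $k\le m$ and $L=5m$. ∎

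### C. Proof of Theorem 1(ii)

Use the parameters of Section IV. For large $P$, we have $Q\ge\max(2,1/\delta)$ and $J+1\le C\ell$. Put $\Delta=W/P\asymp\ell/P$.

Fix a chart and $k\le m$. Choose an interval $T^*$ of length at most $(r+1)\Delta\le\delta$ that contains $t_0$ and $r$ consecutive complete cycles. In these cycles, the bursts $(\alpha,j)$ start at times $\tau_{j,1},\dots,\tau_{j,r}$, spaced by $\Delta$.

Each such burst fills $(\alpha,Q^{-j-1},T)$, where $T$ begins at its starting time and has length $N^2/P$. Apply Lemma 8 with $b=1/Q$. Since $Q^{2m}=\ell$,

$$\|\kappa_j*G_k(\cdot,\tau_{j,i})\|_{L^1(I)}\le C\ell(\sigma+P^{-r})+C\ell^{-2}E. \tag{13}$$

Lagrange interpolation in time, with Taylor's integral remainder, gives

$$\kappa_j*G_k(\cdot,t_0)=\sum_{i=1}^rw_{j,i}\,\kappa_j*G_k(\cdot,\tau_{j,i})+\int_{T^*}Y_j(t)\,\kappa_j*\partial_t^rG_k(\cdot,t)\,dt. \tag{14}$$

The scalar weights and kernels satisfy $|w_{j,i}|\le C$ and $|Y_j|\le C\Delta^{r-1}$.

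We add the remainders in (14) before taking norms. For each $t$, (11) shows that convolution with $\sum_jY_j(t)\kappa_j$ has norm at most $C\Delta^{r-1}$ on $L^2(\mathbb R)$. Its values on $I$ depend only on the restriction of $\partial_t^rG_k$ to $|s-s_0|\le2\delta$, which is bounded by (6). After integration over $T^*$, the sum of the remainders has $L^2(I)$ norm at most $C\Delta^r$. The same bound holds in $L^1(I)$.

Sum (14) over $j$, and use (10), (13) and $Q^J\ge P$. This gives

$$\|G_k(\cdot,t_0)\|_{L^1(I)}\le C\Delta^r+C\ell^2(\sigma+P^{-r})+CE/\ell .$$

Since $r\ge2$, we have $\ell^2P^{-r}\le(\ell/P)^r$. Lemma 6 now yields

$$E\le C(\ell/P)^r+C\ell^2\sigma+CE/\ell .$$

For large $P$, the last term can be absorbed. ∎

### D. Proof of Theorem 2

**Part 1: Lower bounds.** Suppose $h(\cdot,t_p)$ is odd about $\theta_p$ for every $p$. The reflection $\phi\mapsto2\theta_p-\phi$ preserves $x\cdot v_{\theta_p}$ and exchanges $f^h_{t_p}$ with $f^{-h}_{t_p}$. Hence $f^h$ and $f^{-h}$ have identical data. The oddness condition holds for

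$$h=a(t)\sin(n\phi-\varphi(t))\qquad\text{whenever }\varphi(t_p)\equiv n\theta_p\pmod\pi. \tag{15}$$

For a constant increment $\gamma$, Dirichlet's theorem gives $1\le n\le\sqrt P$ and $|\gamma'|\le2\pi/\sqrt P$ with $n\gamma\equiv\gamma'\pmod\pi$. Take

$$\varphi(t)=n\theta_0+\gamma'Pt,\qquad a=cP^{-r/2}.$$

Then $\|h\|_{C^r}\le1/8$ for small $c$, and (1) gives the lower bound.

For bit reversal, let $n$ be the largest power of two not exceeding $\min(\hat P,\sqrt P)$. There are two cases.

- If $n=\hat P$, every $n\theta_p$ is a multiple of $\pi$. Take $\varphi=0$ and $a=cn^{-r}$.
- Otherwise $n>\sqrt P/2$. By the definition of the scan, $n\theta_p$ is constant modulo $\pi$ on each block $in\le p<(i+1)n$. On each complete block, let $\varphi$ be this constant and take $a(t)=cn^{-r}\chi(Pt/n-i)$. Put $a=0$ afterwards. Since $P/n<4n$, we again have $\|h\|_{C^r}\le1/8$.

In both cases the amplitude is $cn^{-r}$ on at least a third of the frames. Equation (1) gives the lower bound.

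**Part 2: Upper bounds.** For the golden-angle scan, set $\hat P=P$. Both scans have the following property.

> If $20/\hat P\le a\le1$, every subinterval of $[0,1]$ of length $20/(aP)$ contains a time $t_p$ whose angle lies, modulo $\pi$, in any prescribed closed arc of length $a$.

Such an interval contains at least $19/a$ consecutive frames.

For bit reversal, choose a power of two $w\in[\pi/a,2\pi/a)$. Then $w\le\hat P$. The frames include an aligned block of length $w$, whose angles are equally spaced by $\pi/w\le a$.

For the golden angle, choose a Fibonacci number $w\in[3\pi/a,6\pi/a]$. The ratio $\gamma/\pi$ is within $w^{-2}$ of a reduced fraction with denominator $w$. Any $w$ consecutive angles are therefore within $\pi/w$ of a full grid of spacing $\pi/w$, and they meet every arc of length $3\pi/w\le a$. This proves the property.

A slope interval of length $\varepsilon/N$ in $[0,1]$ corresponds to an arc of length at least $\varepsilon/(2N)$. Hence both scans fill $(\alpha,\varepsilon,T)$ whenever

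$$40N/\hat P\le\varepsilon\le1,\qquad|T|=40N^2/(\varepsilon P). \tag{16}$$

Let $\hat f$ be a consistent estimate with $\sigma=0$. Put

$$n=\min(\hat P,\sqrt P),\qquad Q=2,\qquad\vartheta=1/(m+r).$$

Let $b_*\le\delta$ be a small constant, to be fixed below. We may assume that $n$ exceeds any constant depending on $r,M,b_*$, since otherwise $E\le2\pi M$ suffices.

Let $2^J$ be the largest power of two not exceeding $b_*n/(40N)$. For band $j$, write $i=J-j$ and take

$$\varepsilon_j=b_*2^{-j-\vartheta i}\ \ge\ (40N/n)\,2^{(1-\vartheta)i}.$$

In any chart, (16) supplies a filled box with $t_0\in T_j$ and

$$|T_j|\le(N/n)\,2^{-(1-\vartheta)i}\le\delta,$$

where we used $n^2\le P$. Apply Lemma 8 with $b=b_*2^{-\vartheta i}$. Since $\vartheta m-(1-\vartheta)r=1-r\le-1$,

$$\|\kappa_j*G_k(\cdot,t_0)\|_{L^1(I)}\le Cb_*^{-m}n^{-r}2^{-i}+Cb_*2^{-\vartheta i}E .$$

Both terms are summable in $i$. By (10) and Lemma 6,

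$$E\le C(b_*^{-m}+b_*^{-r})\,n^{-r}+Cb_*E,$$

with $C$ independent of $b_*$. Fix $b_*$ so that $Cb_*\le1/2$. Then $E\le Cn^{-r}$. ∎

### E. Proof of Proposition 3

Put $w=\lfloor P/(4K)\rfloor\ge P/(8K)$. For each offset $0\le p_0<w$, consider the frames $p_0+iw$ with $0\le i\le2K$.

Their $2K$ successive differences are indicators of disjoint rings, each of area at least $cw/P\ge c/K$. The corresponding differences of $\hat f$ lie in a space of dimension at most $K$.

The squared distances of $2K$ orthonormal vectors from such a space sum to at least $K$. The errors in the differences therefore have total squared norm at least $c$. This total is at most four times the sum of the squared errors in the selected frames.

Different offsets select disjoint sets of frames. Summing over them and dividing by $P$ gives mean squared error at least $cw/P\ge c/K$. ∎
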